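# The Iteration Complexity of Mode Insertion with Exact Switching Time Optimization for Unconstrained Switched Systems

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The bi-level algorithm for switched optimal control alternates between optimizing the durations of a mode sequence and inserting the mode with the most negative insertion gradient. We determine how many iterations it needs, in the worst case, to bring its optimality function within $\varepsilon$ of zero. We treat systems of arbitrary dimension with Lipschitz derivatives, on a fixed horizon, without continuous inputs or state constraints, and we optimize the durations globally. Up to logarithmic factors, the answer is $\varepsilon^{-2/3}$ for two modes, $\varepsilon^{-10/9}$ for three, $\varepsilon^{-16/9}$ for four, and $\varepsilon^{-2}$ for five or more. If modes of zero duration are discarded, the exponent is $2$ already for three modes. A cyclic mode sequence, which ignores the gradient, needs only $O(\varepsilon^{-2/3})$ rounds. For convex problems with at least three modes, the worst-case cost error after $N$ insertions has order $1/N$, against $O(1/N^2)$ for the cyclic sequence.

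**Keywords:** Switched systems, Mode insertion, Iteration complexity, Subword order

## 1. INTRODUCTION

A control for a switched system specifies an order of modes and a duration for each. The durations can be tuned by smooth optimization, but the order cannot. Egerstedt, Axelsson and their coauthors [2, 7] addressed this by differentiating the cost with respect to the insertion of a short new mode. Gonzalez et al. [9] extended the resulting bi-level algorithm to continuous inputs and state constraints. In their formulation the mode sequence only grows: a mode whose duration falls to zero keeps its place and can be used again. We ask how many insertions the algorithm needs, and how much this memory saves.

The convergence theorem in [9] concerns accumulation points and gives no count. Wardi and Egerstedt [16] argued that re-optimizing the durations between insertions may be inefficient. They, Vasudevan et al. [15], and Caldwell and Murphey [3] developed convergent methods that change many modes at once. Sufficient descent estimates of the kind used in [2, 16] lead to a bound of $O(\varepsilon^{-2})$ iterations. This order is sharp for steepest descent in smooth optimization [5], and for all first-order methods in unrestricted dimension [4]. Those results do not apply here, because one iteration solves an entire optimization problem. We know of no earlier matching bounds for mode insertion.

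In this paper we study the core of the algorithm in [9]. The horizon is fixed, there are no continuous inputs or state constraints, and the durations are optimized globally, whereas [9] asks only for local optimality. With $R$ modes, we show that the worst-case number of iterations is $\varepsilon^{-\gamma_R}$ up to logarithmic factors, where:

| $R$ | 2 | 3 | 4 | $\ge5$ |
|---|---|---|---|---|
| $\gamma_R$ | $2/3$ | $10/9$ | $16/9$ | $2$ |

The savings for three and four modes disappear if modes of zero duration are discarded. Both the upper and the lower bounds come from viewing a run as a chain of words in the subword order.

Section 2 formulates the problem and Section 3 states the algorithm. Section 4 proves the bounds in the table. Section 5 examines two implementation choices, Section 6 treats convex problems, and Section 7 concludes.

## 2. PROBLEM FORMULATION

Let $\mathcal Q=\{0,\dots,R-1\}$ with $R\ge2$. A *schedule* $\xi=(\sigma,s)$ consists of a nonempty finite word $\sigma$ over $\mathcal Q$ and nonnegative durations $s$, one for each letter, with sum $1$. The time interval occupied by a letter is its *arc*, and $\pi(t)$ is the mode active at time $t$. The trajectory and cost are
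$$\dot x=f_{\pi(t)}(x),\qquad x(0)=x_0\in\mathbb R^n,\qquad J(\xi)=\phi(x(1)).$$
A running cost can be carried as an additional state.

**Assumption 1.** *The functions $f_q$ and $\phi$ are continuously differentiable, $|f_q|\le2$, and $f_q$, $Df_q$, $\phi$ and $\nabla\phi$ are $2$-Lipschitz in the Euclidean and operator norms.*

Every problem below satisfies this assumption. The positive constants $c$ and $C$, and those in $O(\cdot)$, depend only on $R$. In particular, they do not depend on $n$.

Write $w\sqsubseteq w'$, and call $w$ a *subword* of $w'$, if $w$ arises from $w'$ by deleting letters. A *factor* is a contiguous subword. Define
$$V(\sigma)=\min_s J(\sigma,s),\qquad J_*=\inf_\sigma V(\sigma).$$
A *minimizer for $\sigma$* is a schedule attaining $V(\sigma)$. Since durations may vanish, $\sigma\sqsubseteq\sigma'$ implies $V(\sigma')\le V(\sigma)$. Merging equal neighboring letters does not change $V$. Also $|V-\phi(x_0)|\le4$.

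## 3. OPTIMIZATION ALGORITHM

The costate solves $\dot p=-Df_\pi(x)^Tp$ with $p(1)=\nabla\phi(x(1))$. Put $H_q(t)=p(t)^Tf_q(x(t))$. The insertion gradient and the optimality function are
$$d(q,t)=H_q(t)-H_{\pi(t)}(t),\qquad \theta(\xi)=\min_{q,t}d(q,t)\le0 .$$
We evaluate these only at minimizers. There $d$ is continuous in $t$ by Proposition 1, so no convention at switching times is needed.

**Algorithm 1.** Given $\sigma_0$, repeat for $j=0,1,\dots$

- **Stage 1.** Choose a minimizer $\xi_j$ for $\sigma_j$. Stop if $\theta(\xi_j)=0$.
- **Stage 2.** Choose $(q,t)$ attaining $\theta(\xi_j)$. If $t$ is interior to the arc of a letter $r$, replace that letter by $r\,q\,r$. Otherwise insert $q$ at a place where the preceding durations sum to $t$. Call the result $\sigma_{j+1}$.

Let $N_R(\varepsilon)$ be the supremum of the integers $N$ such that some run, on some problem with $R$ modes, has $\theta(\xi_j)\le-\varepsilon$ for all $j<N$. Our main result, proved in Theorems 1 and 3, is that for small $\varepsilon$
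$$c\,\varepsilon^{-\gamma_R}\log^{-24}(1/\varepsilon)\le N_R(\varepsilon)\le C\varepsilon^{-\gamma_R}.$$

## 4. ALGORITHM ANALYSIS

### 4.1 Upper Bounds

By Gronwall's inequality, $p$ and the $H_q$ are bounded by $C$ and are $C$-Lipschitz. For an interval $I$, let $G$ be the cost as a function of the state at the right end of $I$, with the later schedule fixed. Both $G$ and $\nabla G$ are $C$-Lipschitz. We begin with a sufficient descent estimate in the style of [2, 16].

**Proposition 1.** *At a minimizer $\xi$ for $\sigma$, each $d(q,\cdot)$ is $C$-Lipschitz. The word $\sigma^+$ produced by Stage 2 satisfies $V(\sigma^+)\le V(\sigma)-c\,\theta(\xi)^2$.*

*Proof.* Overwriting an interval $I$ of length $\lambda$ with mode $q$ changes the state at its right end by $\int_I(f_q(x)-f_\pi(x))\,dt+O(\lambda^2)$. There $\nabla G=p$, so the cost changes by
$$\int_I d(q,t)\,dt+O(\lambda^2).\tag{1}$$
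The common endpoint of two arcs of positive length can be moved in either direction without changing $\sigma$. By (1) and minimality, $H_{\pi(t)}(t)$ does not jump there. Hence it is $C$-Lipschitz, and so is $d(q,\cdot)$.

Now let $(q,t)$ be the choice of Stage 2 and let $I$ contain $t$. The overwritten schedule can be written with the word $\sigma^+$, and (1) is at most $\lambda\theta+C\lambda^2$. Take $\lambda=c|\theta|\le1$. ∎

The next proof orders the modes at random, an idea familiar from randomized splitting formulas [6, 14].

**Proposition 2 (Gathering).** *Given a schedule and an interval $I$ of length $h>0$, there are non-switching times $t_1<\dots<t_r$ in $I$ with the following property. The modes $\pi(t_1),\dots,\pi(t_r)$ are distinct, and running them on $I$ in this order, with suitable durations, raises $J$ by at most $Ch^3$.*

*Proof.* Let $E_q=\{t\in I:\pi(t)=q\}$ have measure $m_q$. Let $S_{qq'}$ be the area of $\{(t,t')\in E_q\times E_{q'}:t<t'\}$. If $x$ is the state at the left end of $I$, two Picard iterations give the state at the right end as
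$$x+\sum_q m_qf_q(x)+\sum_{q,q'}S_{qq'}Df_{q'}(x)f_q(x)+O(h^3).$$
For each $q$ with $m_q>0$, draw $T_q$ uniformly from $E_q$, independently. Run each such mode once, for time $m_q$, in the order of the $T_q$. This preserves $m_q$ and $S_{qq}=m_q^2/2$. For $q\ne q'$, the new coefficient is $m_qm_{q'}\mathbb 1\{T_q<T_{q'}\}$, whose mean is $S_{qq'}$.

The change in the end state is therefore always $O(h^2)$, and its mean is $O(h^3)$. Expanding $G$ shows that the mean change in cost is $O(h^3)$. Some outcome is no worse than the mean. ∎

Call a word over $A\subseteq\mathcal Q$ *$k$-rich* if it has $k$ disjoint factors that each contain every letter of $A$. Every word over $A$ of length at most $k$ is then a subword of it.

**Proposition 3.** *Let $k\ge1$. Let $F$ and $\tilde F$ be words over $A$, with $F$ being $k$-rich, and let $\sigma',\sigma''$ be any words.*

1. *$V(\sigma'F\sigma'')-V(\sigma'\tilde F\sigma'')\le Ck^{-2}$.*
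2. *If $|A|=2$ and $\tilde F$ is $F$ with one letter inserted, this difference is at most $Ck^{-3}$.*
3. *Every $\sigma$ has a subword $\bar\sigma$ of length at most $Rk$ with $V(\bar\sigma)\le V(\sigma)+Ck^{-2}$.*

*Proof.* In the first two parts we may assume that $k$ is large. Start from a minimizer for $\sigma'\tilde F\sigma''$.

For part 1, divide the time occupied by $\tilde F$ into $\lfloor k/R\rfloor$ equal intervals and gather on each. This costs $O(k^{-2})$ and replaces $\tilde F$ by at most $k$ letters, which form a subword of $F$.

For part 2, let $F$ have $m\ge k$ maximal constant blocks. Then $\tilde F$ has between $m$ and $m+2$, and some five consecutive ones occupy time $O(1/m)$. Gathering there costs $O(m^{-3})$ and leaves at most $m-1$ blocks. An alternating word of length at most $m-1$ is a subword of $F$.

For part 3, gather a minimizer for $\sigma$ on $k$ equal intervals and merge equal neighbors. ∎

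We also use the arch factorization [11]. Given a word over $A$, repeatedly cut off the shortest prefix that contains all of $A$. This yields $k$ *arches* and a remainder, and the word is $k$-rich. The remainder misses a letter of $A$, and so does each arch once its last letter is removed.

**Theorem 1.** *For $R\ge2$ and $0<\varepsilon\le1$, $N_R(\varepsilon)\le C\varepsilon^{-\gamma_R}$.*

*Proof.* Consider a run with $\theta(\xi_j)\le-\varepsilon$ for $j<N$, where $N\ge2$. Each of these iterations lowers $V$ by at least $v=c\varepsilon^2$. Hence $N\le8/v$, which settles $R\ge5$.

A *history* is a finite sequence of words, each obtained from the previous one by inserting one letter. Call a letter *good* if its insertion lowered $V$ by at least $v$. An iteration possibly duplicates a letter and then inserts a good one, so a run gives a history. Let $M_r$ be the supremum, over all histories, of the number of good letters in a factor of the last word that uses at most $r$ modes. Thus $M_0=0$.

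Take such a factor $F$ over an alphabet $A$ of size $r$. Just before its last good letter was inserted, the letters of $F$ then present formed a factor $F'$. If $F'$ has $k$ arches over $A$, then $F$ has at most
$$(k+1)(M_{r-1}+1)\tag{2}$$
good letters. That last insertion gained at least $v$, which bounds $k$. For $r=1$ we have $k=0$, since duplication gains nothing. Proposition 3 gives $k\le Cv^{-1/3}$ for $r=2$, and $k\le Cv^{-1/2}$ for $r=3$. Therefore
$$M_1\le1,\qquad M_2\le Cv^{-1/3},\qquad M_3\le Cv^{-5/6}.$$

Now let $\sigma_{\lceil N/2\rceil}$ have $k$ arches over $\mathcal Q$. Counting as in (2) gives $N/2\le(k+1)(M_{R-1}+1)$. The remaining iterations lower $V$ by at least $Nv/3$, so Proposition 3 gives $Nv\le C(k+1)^{-2}$. Eliminating $k$,
$$N^3\le C(M_{R-1}+1)^2/v .$$
For $R=2,3,4$ this bounds $N$ by $Cv^{-1/3}$, $Cv^{-5/9}$ and $Cv^{-8/9}$, respectively. ∎

The order $\varepsilon^{-2}$ is never attained exactly, so some loss in the lower bound is unavoidable for $R\ge5$.

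**Theorem 2.** *For each fixed $R$, $N_R(\varepsilon)=o(\varepsilon^{-2})$ as $\varepsilon\to0$.*

*Proof.* Otherwise there are problems with value functions $V_m$, and runs of $N_m$ iterations that each gain at least $v_m$, where $v_m\to0$ and $N_mv_m\ge\delta>0$. Normalize $\phi(x_0)=0$ and pass to a subsequence along which $V_m$ converges on every word, to a limit $V_\infty$. By part 3 of Proposition 3, $V_m(\sigma)$ is within $Ck^{-2}$ of the minimum of $V_m$ over the subwords of $\sigma$ of length at most $Rk$. There are finitely many words of that length, so the convergence is uniform.

Higman's lemma [12] states that every infinite sequence of words over a finite alphabet has a term that is a subword of a later term. Since $V_\infty$ is nonincreasing for $\sqsubseteq$, its range contains no infinite strictly increasing sequence. Neither does the closure $Z$ of that range. Each point of $Z$ thus has a gap immediately to its left, so $Z$ is compact and countable.

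Fix $\eta>0$. For large $m$, the run gives $N_m$ values that are $v_m$-separated and lie within $\eta$ of $Z$. Hence $\delta$ is at most the measure of the $2\eta$-neighborhood of $Z$. This measure tends to zero with $\eta$, a contradiction. ∎

### 4.2 From Words to Systems

Mode $0$ will be idle, and $a,b,e,\#$ denote distinct nonzero modes as needed. For a word $w=q_1\cdots q_k$ of nonzero modes, put $[w]=0\,q_1\,0\cdots0\,q_k\,0$. For the empty word, $[w]=0$. Inserting a nonzero mode inside an idle arc of $[w]$ amounts to inserting one letter into $w$.

Fix a smooth function $g$, positive on $(0,1)$ and zero elsewhere, with $|g|,|g'|,|g''|\le1/100$. Let $\beta=\int g$. For $I=[t_0,t_0+h]$ put $g_I(t)=h^2g((t-t_0)/h)$. For $h\le1$ this obeys the same bounds, and $\int g_I=\beta h^3$.

A *cell* of width $h$ consists of three consecutive intervals $I^-,I,I^+$ of length $h$. A *well* for a mode $q\neq0$ assigns these cost rates on a cell:

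- mode $q$ pays $g_{I^-}-g_I+g_{I^+}$;
- mode $0$ pays nothing;
- every other mode pays $g_{I^-}+g_I+g_{I^+}$.

The *value* of the well is $\beta h^3$. A schedule pays at least $-\beta h^3$ on the cell, with equality exactly when it runs $q$ on $I$ and $0$ on $I^\pm$.

A schedule *serves* the well if some arc of mode $q$ of positive length lies inside the cell. The payment on an unserved well is nonnegative, because an arc that overlaps $I$ and leaves the cell covers $I^-$ or $I^+$. The modes of the served wells, in time order, form a subword of the mode sequence.

For $\zeta>0$, let $\psi_\zeta(z)$ equal $-\zeta z$ for $z\le0$, $z^2/2-\zeta z$ on $[0,\zeta]$, and $-\zeta^2/2$ for $z\ge\zeta$. This function is convex with $1$-Lipschitz derivative. It has slope $-\zeta$ at zero, but can lower the cost by only $\zeta^2/2$.

We shall assign nonnegative *widths*, with sum at most $1$, to the letters of a word. The *weight* of a set of letters is the sum of the cubes of their widths.

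**Definition 1.** A *plan* consists of:

- words $w_0,\dots,w_N$ of nonzero modes, where $N\ge1$, each with positive widths;
- for each $j<N$, a word $w_j^+$ obtained by inserting a nonzero letter $q_j$ at a specified gap of $w_j$;
- a number $0<u\le1/(N+1)$.

For $j<N$, a word $W\sqsupseteq w_j$ of nonzero modes is *$j$-admissible* if both of the following hold:

- **(A)** For $i>j$, every set of letters whose deletion turns $w_i$ into a subword of $W$ has weight at least $(i-j+1)u$.
- **(B)** Every set of letters of $w_j$ whose deletion turns $w_j^+$ into a subword of $W$ has weight at least $u$.

We now build a system from a plan. In the first half of the horizon the schedule selects one of $N+1$ tasks, and in the second half it performs that task. Later tasks pay slightly more. Task $j$ contains a decoy that attracts the insertion of $q_j$, after which Stage 1 prefers task $j+1$.

*Selection.* Let $P=\lceil\log_2(N+1)\rceil$. Divide $[0,1/2]$ into $P$ cells of width $h_0=1/(6P)$. Call their middle intervals $I_1,\dots,I_P$ *slots* and their outer intervals *barriers*. Let $B$ be the sum of $g_I$ over all barriers $I$. Put $\rho=\beta h_0^3/4$ and choose distinct points $\omega^0,\dots,\omega^N\in\{2\rho,4\rho\}^P$.

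Fix a smooth nonincreasing $\chi$ on $[0,\infty)$ that is a positive constant near $0$ and vanishes on $[1,\infty)$. Scale it so that $|\chi(r)|$, $|\chi'(r)/r|$ and $|\chi''(r)|$ are at most $1/100$. Put
$$\chi_j(\omega)=\rho^2\chi(|\omega-\omega^j|/\rho),\qquad \bar\chi=\rho^2\chi(0).$$
At most one $\chi_j$ is positive at any point, and all coordinates of such a point exceed $\rho$.

*Task $j$.* In $[1/2,1]$, lay out side by side one well for each letter of $w_j$, in order. A letter of width $h$ gets a well of width $h/12$. If $j<N$, leave a decoy interval $D_j$ of length $1/4$ at the specified gap. Let $c^j_q$ be the resulting rate of mode $q$, and let $\Gamma_j$ be the total value of the wells. Put $\bar u=\beta u/12^3$ and $\zeta=\sqrt{\bar\chi\bar u}$.

The state $(\tau,\omega,y,z)\in\mathbb R^{P+3}$ starts at zero. In mode $q$,
$$\dot\tau=1,\qquad \dot\omega_k=\mathbb 1\{q=a\}\,g_{I_k}(\tau),$$
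$$\dot y=\mathbb 1\{q=a\}B(\tau)+\sum_j\chi_j(\omega)c^j_q(\tau),\qquad \dot z=\sum_{j<N}\mathbb 1\{q=q_j\}\chi_j(\omega)g_{D_j}(\tau).$$
The final cost is
$$\phi=y+\sum_k\psi_\rho(\omega_k)+\sum_j\chi_j(\omega)(\Gamma_j-1-j\bar u)+\psi_\zeta(z).$$
At any point at most one task and one bump contribute, and $P\rho\le1$. Assumption 1 therefore follows from the bounds on $g$ and $\chi$.

**Proposition 4.** *This problem has the following properties.*

1. *From $\sigma_0=0$, every run has $\sigma_k=[a^k]$ for $k\le P$, and $\theta(\xi_k)\le-cP^{-5}$ for $k<P$.*
2. *Let $W$ be $j$-admissible. Every minimizer for $[a^PW]$ has an arc of mode $a$ of positive length in each slot, and pays nothing on the barriers. It pays the least possible amount on every well of task $j$, using letters of $W$. Moreover $\theta\le-cP^{-9}\sqrt u$, and $\theta$ is attained only by inserting $q_j$ in the interior of $D_j$.*

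*Proof.* Write $\omega=\omega(1/2)$ and $z=z(1)$. Then
$$J=(\text{barrier payment})+\sum_k\psi_\rho(\omega_k)+\sum_i\chi_i(\omega)(\Lambda_i-1-i\bar u)+\psi_\zeta(z),\tag{3}$$
where $\Lambda_i=\Gamma_i+\int c^i_{\pi(t)}(t)\,dt$. The number $\Lambda_i$ is at least $\beta/12^3$ times the weight of the unserved letters of $w_i$.

The terms after the first in (3) total at least $-P\rho^2/2-3\bar\chi>-4\rho$. Running $a$ across a whole barrier costs $4\rho$, while staying idle gives $J=0$. So in a minimizer, an arc of mode $a$ that overlaps a slot stays inside its cell.

For part 1, let $k<P$. Some coordinate of $\omega$ is zero, so all $\chi_i$ vanish near $\omega$. The minimum is $-k\rho^2/2$. Attaining it forces the $k$ letters $a$ into distinct slots, with the corresponding coordinates at least $\rho$. The costate of $\omega_l$ is then $-\rho$ for an empty slot and $0$ otherwise. Hence $\theta=-\rho h_0^2\max g$, attained only by inserting $a$ inside an empty slot.

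For part 2, steer $\omega$ to $\omega^j$ with the first $P$ letters $a$, serve task $j$ exactly, and idle elsewhere. This costs
$$-P\rho^2/2-\bar\chi(1+j\bar u).\tag{4}$$
A minimizer must therefore have $\chi_i(\omega)>0$ for some $i$. Each slot is then overlapped by its own arc of mode $a$. So the first $P$ nonzero letters end by time $1/2$, and only letters of $W$ remain for the task.

We claim that $\Lambda_i-i\bar u\ge-(j-1)\bar u$ unless $i=j$ and $z=0$. For $i<j$ this is immediate. For $i>j$ it follows from (A). If $i=j$ and $z>0$, an arc of mode $q_j$ overlaps $D_j$. That arc differs from all serving arcs and lies between them at the specified gap, so (B) applies.

In each of these three cases, (3) is at least
$$-P\rho^2/2-\bar\chi\big(1+(j-1)\bar u\big)-\bar\chi\bar u/2,$$
which exceeds (4). Thus $i=j$ and $z=0$. Comparing (3) with (4) now gives $\chi_j(\omega)=\bar\chi$, $\Lambda_j=0$ and zero barrier payment.

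It follows that all $\nabla\chi_i(\omega)$ and all $\psi_\rho'(\omega_k)$ vanish. The costates of $\omega,y,z$ are therefore the constants $0,1,-\zeta$, and the costate of $\tau$ cancels in $d$. So $d(q,t)$ equals the excess of the $y$-rate of $q$ over that of the active mode, minus $\zeta\bar\chi\,\mathbb 1\{q=q_j\}g_{D_j}(t)$. The excess is nonnegative and vanishes on $D_j$. Finally, $\zeta\bar\chi$ is a constant multiple of $P^{-9}\sqrt u$. ∎

### 4.3 Lower Bounds

For $w\sqsubseteq w'$, consider the least weight of a set of letters whose deletion turns $w'$ into a subword of $w$. Let $\Delta(w',w)\le1$ be the maximum of this quantity over all widths on $w'$. It cannot decrease when $w'$ is enlarged or $w$ is reduced. If $w'$ has a subword of length at most $k$ that $w$ lacks, then $\Delta(w',w)\ge k^{-3}$.

A *$v$-chain of length $N$* is a sequence $w_0,\dots,w_N$ of words of nonzero modes that starts from the empty word, grows by single insertions, and satisfies
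$$\Delta(w_i,w_j)\ge(i-j)v\qquad\text{for all }i>j.$$

**Proposition 5.** *Suppose there is a $v$-chain of length $N\ge2$. Then there is a problem of dimension $O(\log N)$ on which every run from $\sigma_0=0$ has $\theta(\xi_j)\le-c\sqrt v\,(\log N)^{-21/2}$ for all $j<N$.*

*Proof.* Put $w_j^+=w_{j+1}$. Give each nonempty $w_j$ the average of the following width assignments, of which there are at most $P+2$:

- the uniform assignment;
- a maximizer for $\Delta(w_j,w_{j-2^k})$, for each $k\ge0$ with $2^k\le j$;
- if $j<N$, the restriction to $w_j$ of a maximizer for $\Delta(w_{j+1},w_j)$.

Every set of letters retains at least $(P+2)^{-3}$ times its weight under each of these. Let $u=v/(2(P+2)^3)$. Since $Nv\le1$, this defines a plan.

Each $w_j$ with $j<N$ is $j$-admissible. The last assignment gives (B). For (A), choose $k$ with $2^k\le i-j<2^{k+1}$. Since $w_j\sqsubseteq w_{i-2^k}$, the deleted weight is at least $2^{k+1}u\ge(i-j+1)u$.

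By Proposition 4, the run reaches $[a^P]=[a^Pw_0]$. In a minimizer for $[a^Pw_j]$, every letter of $w_j$ serves its own well, so $D_j$ lies in the idle arc at the specified gap. The next word is therefore $[a^Pw_{j+1}]$. Proposition 4 gives the bound on $\theta$ throughout. ∎

To build chains, we first find words in which every single letter matters. Write $W^-$ for $W$ without its last letter.

**Proposition 6.** *Let $(r,\alpha)$ be $(1,3)$, $(2,6/5)$ or $(3,1)$. For each $M\ge1$ there is a word of length $M$ over $r$ letters, called a counter, whose nonempty prefixes $W$ all satisfy $\Delta(W,W^-)\ge cM^{-\alpha}$.*

*Proof.* For $r=1$, take $a^M$.

For $r=3$, truncate $((a^mb)^me)^m$ with $m=\lceil M^{1/3}\rceil$. A prefix has the form $((a^mb)^me)^i(a^mb)^ka^l$ with $i,k,l\le m$. The leftmost embedding of $e^ib^ka^l$ in it ends at its last letter. Hence $\Delta(W,W^-)\ge(3m)^{-3}$.

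For $r=2$, we use a one-sided version of the self-matching property of random strings, due to Haeupler and Shahrasbi [10]. Let $m\ge3$ and $K=\lfloor m^{3/2}\rfloor$. We claim that there are bits $\nu_1,\dots,\nu_K$, at least half of them equal to $1$, with the following property.

> $(*)$ Let $S\subseteq\{1,\dots,K\}$ be an interval of size $\ell\ge60\log_2K$. Let $f$ be a strictly increasing map from a subset of $S$ into $S$, with $f(i)\ne i$ and $\nu_i\le\nu_{f(i)}$ throughout its domain. Then the domain has fewer than $0.999\,\ell$ elements.

Choose the bits uniformly at random and fix $S$. An increasing map is determined by its domain and range. By the entropy bound on binomial sums, at most $2^{0.03\ell}$ such maps have domains of size at least $0.999\,\ell$. For such a map without fixed points, each pair $\{i,f(i)\}$ meets at most two others, so at least $\ell/4$ pairs are mutually disjoint. All its inequalities then hold with probability at most $(3/4)^{\ell/4}\le2^{-0.1\ell}$.

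Thus $S$ violates $(*)$ with probability at most $2^{-\ell/20}\le K^{-3}$, and $(*)$ fails with probability at most $1/K<1/2$. At least half the bits equal $1$ with probability at least $1/2$. This proves the claim.

Consider the word $a^{m\nu_1}b\,a^{m\nu_2}b\cdots a^{m\nu_K}b$, whose length is at least $mK/2$. A nonempty prefix $W$ consists of $k$ complete blocks followed by $a^l$, where $0\le l\le m$. Give each of these last $l$ letters width $1/(2m)$. In block $i\le k$, give width
$$\frac1{8\sqrt{K(k-i+1)}}$$
to the letter $b$, and to one letter $a$ if there is one. These widths sum to at most $1$. The other letters get width zero, and we discard them.

Suppose that, after some deletions, the remaining letters embed in $W^-$. Number the letters $b$ as in $W$, and add a fictitious $b$ numbered $0$ at the start of both words, mapped to itself. Let $i_0$ be the largest number of a $b$ that is kept and mapped to the $b$ with the same number. Put $\ell=k-i_0$.

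If $\ell=0$, then $l\ge1$ and one of the last $l$ letters was deleted. Its weight is $(2m)^{-3}$.

If $\ell\ge1$, let $S=\{i_0+1,\dots,k\}$, and let $\delta$ count the deleted letters of positive width in these blocks. The kept letters $b$ define an increasing map $f$ from a subset of $S$ into $S$ without fixed points. Its domain cannot be all of $S$, so $\delta\ge1$.

Call $i\in S$ *intact* if the letters $b$ numbered $i-1$ and $i$ are kept, their images have consecutive numbers, and the $a$ between them, if there is one, is kept. For such $i$ we have $\nu_i\le\nu_{f(i)}$. Each deletion spoils at most two indices directly. At most $\delta$ further indices are spoiled by nonconsecutive images, since $f$ misses at most $\delta$ elements of $S$. So at least $\ell-3\delta$ indices are intact.

By $(*)$, either $\ell<60\log_2K$ or $\delta>\ell/3000$. In both cases the deleted weight is at least
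$$\delta\,(8\sqrt{K\ell})^{-3}\ge cK^{-2}\ge cm^{-3}.$$
Choose $m$ of order $M^{2/5}$ and truncate the word to length $M$. ∎

A chain requires long stretches of insertions to matter in proportion to their length. We arrange this by running counters at many speeds.

**Proposition 7.** *For $(r,\alpha)$ as above and each integer $L\ge1$, there is a $v$-chain over $r+1$ letters whose length has order $2^{L(\alpha+2)/3}$, with $v\ge c\,2^{-L\alpha}L^{-3}$.*

*Proof.* Let $\#$ be the additional letter. Put $K=\lceil2^{L(\alpha-1)/3}\rceil$ and $T=K(L+1)$.

In a first phase, append $\#$ a total of $KL$ times. Call the gaps preceding these letters *registers*. Assign $K$ registers to each level $\ell=0,\dots,L-1$.

The second phase has steps $j=1,\dots,K2^L$. The level of step $j$ is the largest $\ell\le L$ such that $2^\ell$ divides $j$. A step of level $L$ appends $\#$. The $K2^{L-\ell-1}$ steps of level $\ell<L$ fill the registers of that level, letter by letter, each with a counter of length $2^{L-\ell-1}$. No word contains more than $T$ letters $\#$.

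Consider one step of level $\ell<L$. Give each $\#$ width $1/(2T)$. Give the letters of the changed register half of the widths that realize $\Delta$ for this step of its counter. If no $\#$ is deleted, an embedding in the previous word matches all the letters $\#$ in order, and so maps that register into itself. Hence this step has
$$\Delta\ge\min\{(2T)^{-3},\,c\,2^{-(L-\ell)\alpha}\}\ge c\,2^{\ell-L}T^{-3}.\tag{5}$$
Also, any stretch of steps that adds $i$ letters $\#$ has $\Delta\ge iT^{-3}$. In particular, the last bound in (5) holds for $\ell=L$.

Now take $k$ consecutive steps within one phase. In the first phase they add $k$ letters $\#$. In the second phase, if $k\ge2^L$, they add at least $k2^{-L-1}$ letters $\#$. If $k<2^L$, they include a step of level $\ell$ with $2^\ell>k/2$. In every case $\Delta\ge ck2^{-L}T^{-3}$.

A stretch that meets both phases has at least half its steps in one of them. So the sequence is a $v$-chain with $v=c\,2^{-L}T^{-3}$. Its length is $K(L+2^L)$. ∎

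**Theorem 3.** *For $R\ge2$ and all small $\varepsilon$,*
$$N_R(\varepsilon)\ge c\,\varepsilon^{-\gamma_R}\log^{-24}(1/\varepsilon).$$
*For each such $\varepsilon$, the bound is realized by a problem of dimension $O(\log(1/\varepsilon))$, starting from a single mode, however ties are broken.*

*Proof.* For $R=2$, the words $a^j$ with $j\le N$ form an $N^{-3}$-chain. Apply Proposition 5.

For $R\ge3$, use Proposition 7 with $r=\min\{R-2,3\}$. By Proposition 5, at least $c\,2^{L(\alpha+2)/3}$ iterations have $|\theta|\ge c\,2^{-L\alpha/2}L^{-12}$. Choose the largest $L$ for which the latter bound is at least $\varepsilon$. The resulting exponent is $2(\alpha+2)/(3\alpha)$. For $\alpha=3,\ 6/5,\ 1$, it equals $10/9,\ 16/9,\ 2$. ∎

## 5. IMPLEMENTATION

### 5.1 Discarding Modes of Zero Duration

To keep Stage 1 small, one might delete the letters of zero duration after each Stage 1 and merge equal neighbors. Call this the *pruned algorithm*. For three or four modes, pruning strictly worsens the exponent.

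**Theorem 4.** *For $R\ge3$ and small $\varepsilon$, the analogue of $N_R(\varepsilon)$ for the pruned algorithm lies between $c\,\varepsilon^{-2}\log^{-21}(1/\varepsilon)$ and $C\varepsilon^{-2}$.*

*Proof.* A pruned minimizer is a minimizer for the pruned word, so Proposition 1 gives the upper bound.

For the lower bound, let $N=2^P-1$. List $\{0,1\}^P$ as $\nu^0,\dots,\nu^N$, with consecutive vectors differing in one bit (a Gray code). Give uniform widths to the words
$$w_j=b\prod_{k=1}^P\big(a^{\nu^j_k}\,b\,a^{1-\nu^j_k}\,b\big).$$
Obtain $w_j^+$ by inserting the missing $a$ in the factor whose bit changes next. Put $u=2^{-P}(3P+1)^{-3}$. All these words have the same number of letters $b$, so $w_i\sqsubseteq w_j^+$ exactly when $i\in\{j,j+1\}$.

Let $W_0=w_0$, and let $W_j=w_{j-1}^+$ for $1\le j<N$. Then $w_j\sqsubseteq W_j$. Neither $w_j^+$ nor any $w_i$ with $i>j$ is a subword of $W_j$. Each letter weighs $(N+1)u$, so $W_j$ is $j$-admissible.

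Start from $[a^PW_0]$. By Proposition 4, a minimizer for $[a^PW_j]$ serves task $j$ exactly. For $j\ge1$, the extra $a$ in $W_j$ lies between two letters $b$ that serve consecutive wells. Their cells are adjacent, because $w_j^+\ne W_j$ places $D_j$ at a different gap. The schedule idles between these two arcs, so the extra $a$ has duration zero.

Pruning therefore leaves $[a^Pw_j]$, and Stage 2 produces $[a^Pw_j^+]$. This gives $2^P-1$ iterations with $|\theta|\ge c\,2^{-P/2}P^{-21/2}$. ∎

### 5.2 Cyclic Mode Sequences

Another option is to run Stage 1 on $\sigma^k=(0\,1\cdots R{-}1)^k$ for $k=1,2,\dots$. Cyclic master sequences are used in practice, for example in [1]. Let $\xi^k$ be any minimizer for $\sigma^k$.

**Proposition 8.** *For every $R\ge2$ and $K\ge1$,*
$$J(\xi^K)-J_*\le CK^{-2},\qquad \min_{K\le k\le2K}|\theta(\xi^k)|\le CK^{-3/2}.$$
*In particular, $O(\varepsilon^{-2/3})$ calls to Stage 1 reach $|\theta|<\varepsilon$.*

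*Proof.* The word $\sigma^K$ is $K$-rich, so Proposition 3 gives the first bound. Applying Stage 2 to $\sigma^k$ yields a subword of $\sigma^{k+2}$. By Proposition 1, $c\,\theta(\xi^k)^2\le V(\sigma^k)-V(\sigma^{k+2})$. Summed over $K\le k\le2K$, the right side is at most $2(V(\sigma^K)-J_*)\le CK^{-2}$. ∎

With three or more modes, following the insertion gradient thus has a strictly worse worst-case exponent than ignoring it.

## 6. A CONVEX EXAMPLE

A gap between the two rules remains for convex problems in fixed dimension. Call a problem *convex* if its cost is a convex function of the relaxed control $\lambda$, where $\dot x=\sum_q\lambda_q(t)f_q(x)$ and $\lambda(t)$ is a probability vector.

**Theorem 5.** *Consider runs of Algorithm 1 that make at least $N\ge1$ insertions.*

1. *If $R=2$, then $J(\xi_N)-J_*\le CN^{-2}$, with or without convexity.*
2. *If the problem is convex, then $J(\xi_N)-J_*\le C/N$.*
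3. *For each $R\ge3$ and each $N$, there is a convex problem in $\mathbb R^4$ on which every run from $\sigma_0=0$ has $J(\xi_N)-J_*\ge c/N$, although a schedule with $O(\sqrt N)$ arcs is optimal.*

*Proof.* For part 1, each iteration lowers $V$, so it increases the number of maximal constant blocks. Hence $\sigma_N$ is $\lceil N/2\rceil$-rich, and Proposition 3 applies.

Part 2 is the Frank–Wolfe argument [8]. The derivative of the relaxed cost toward another schedule $\pi'$ is $\int_0^1d(\pi'(t),t)\,dt\ge\theta$. By convexity, $E_j=J(\xi_j)-J_*\le|\theta(\xi_j)|$. Proposition 1 gives $E_{j+1}\le E_j-cE_j^2$, and so $E_N\le C/N$.

For part 3, we make each valuable insertion erase the benefit of many cheap ones, in the spirit of Klee and Minty [13]. Let $m=\lceil\sqrt{2N}\rceil$ and $h=1/(12m)$, and let $\kappa>0$ be a small constant. Place two families of wells of width $h$:

- $m$ wells for $b$ in $[0,1/4]$, with their rates multiplied by $\kappa$;
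- $m$ wells for $a$ in $[1/4,1/2]$, with their rates multiplied by $\kappa/(m+1)$.

An $a$-well has value $\eta=\kappa\beta h^3/(m+1)$, and a $b$-well has value $(m+1)\eta$. Let $c_q$ be the total rate of mode $q$. With $D_a=[1/2,3/4]$, $D_b=[3/4,1]$ and $\zeta=\sqrt{\eta/2}$, start at zero and set
$$\dot\tau=1,\qquad \dot y=c_q(\tau)+\mathbb 1\{q=a\}g_{D_b}(\tau),$$
$$\dot z_a=\mathbb 1\{q=a\}g_{D_a}(\tau),\qquad \dot z_b=\tfrac12\mathbb 1\{q=b\}g_{D_b}(\tau),$$
$$\phi=y+\psi_\zeta(z_a)+\psi_\zeta(z_b).$$
Assumption 1 holds. The final state is affine in the relaxed control and $\phi$ is convex, so the problem is convex. Since $\zeta\ge\sqrt{3\kappa\beta}\,h^2$, we can fix $\kappa$, independently of $m$, so that
$$64\kappa h^2<\zeta\le\beta/128.\tag{6}$$
Each of $z_a$ and $z_b$ can then reach $\zeta$, and each term $\psi_\zeta$ has minimum $-\eta/4$.

Consider the word $[(a^{m+1}b)^ka^l]$, where $k<m$ and $0\le l\le m+1$. It admits the cost
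$$-\big(k(m+1)+\min\{l,m\}+\tfrac14\mathbb 1\{l=m+1\}\big)\eta.\tag{7}$$
One $b$-well outweighs all the $a$-wells and both terms $\psi_\zeta$ together. A minimizer therefore serves $k$ of the $b$-wells. It follows that $z_b=0$ and that only the last $l$ letters $a$ can run after time $1/4$. Since $\eta>\eta/4$, the minimizer also serves $\min\{l,m\}$ of the $a$-wells. Hence (7) is the minimum.

On $[0,1/2]$ we have $d\ge-2\kappa h^2\max g$. On $D_b$, inserting $b$ has least gradient $-(\zeta/32)\max g$, which is smaller by (6). There are two cases.

- If $l\le m$, then $z_a=0$ and the last idle arc covers $[1/2,1]$. Inserting $a$ in $D_a$ has least gradient $-(\zeta/16)\max g$. Stage 2 appends $a$.
- If $l=m+1$, then $z_a\ge\zeta$, and the last $a$ overlaps $D_a$ but not $D_b$. The gradient vanishes on $D_a$, and the last idle arc covers $D_b$. Stage 2 appends $b$.

So $k$ increases once every $m+2$ iterations, and after $N\le m^2/2$ iterations $k\le m/2$.

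The word $[b^ma^{m+1}b]$ attains the least possible cost, $J_*=-(m(m+1)+m+\tfrac12)\eta$. By (7),
$$J(\xi_N)-J_*\ge(m-k)(m+1)\eta\ge\tfrac12\kappa\beta mh^3\ge c/N.\qquad∎$$

## 7. CONCLUSION

For unconstrained switched systems without continuous inputs, on a fixed horizon, mode insertion with globally optimized durations has worst-case exponents $2/3$, $10/9$, $16/9$ and $2$ for two, three, four and at least five modes. Retaining modes of zero duration, as in [9], is what keeps the exponent below $2$ for three and four modes. Cyclic sequences need only $O(\varepsilon^{-2/3})$ rounds for any fixed number of modes.

These are worst-case statements, and the hard problems depend on the target accuracy. We have not determined the logarithmic factors, the exponents in a fixed state dimension, or the behavior of a particular local solver in Stage 1.
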